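# Fuzzy c-Means for Persistence Diagrams: Non-convergence on Infinite Diagrams and Exponentially Slow Mean Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy c-Means (FCM) clustering of persistence diagrams, introduced by Davies, Aspinall, Wilder and Tran-Thanh, consists of two nested iterations. The guarantee for the outer one concerns only convergent subsequences. The guarantee for the inner one, which computes weighted Fréchet means, gives no polynomial bound on the number of steps. We show that both limitations are real. We construct seven infinite diagrams on which FCM, with two clusters, the standard membership update and exact means, fails to converge from an open set of initial memberships. The memberships travel around a circle of local minima forever, and four diagrams change cluster infinitely often. The persistences of the points may decay as fast as we like. We then show that, for any positive weights, the mean algorithm can take $2^{\Omega(m)}$ iterations on two diagrams of $m$ points from a suitable start. With three diagrams, it can do so whichever input diagram it starts from.

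## 1 Introduction

A persistence diagram records the scales at which the topological features of a dataset appear and disappear. Diagrams do not form a vector space, so even basic statistical procedures must be rebuilt before they can be applied. Davies et al. (2020) did this for FCM clustering. Their algorithm alternates between updating fractional memberships and replacing each cluster centre by a weighted Fréchet mean. The means are computed by a second alternation, between matching and averaging.

Their main guarantee is that convergent subsequences of the iterates tend to local minima or saddle points of the cost. They point out that this leaves room for non-convergence, but observe none on random inputs. They also observe that the mean computation takes more iterations as the diagrams grow. Two questions follow. Does the whole sequence of iterates converge? Does the mean computation stop after polynomially many iterations?

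We answer the first question negatively in the space $\mathscr D_{L^2}$ for which the guarantee is stated, using diagrams with infinitely many points. We answer the second negatively for two finite diagrams, although in that case a single assignment problem gives the exact mean.

### 1.1 Related work

**Means of persistence diagrams.** Existence of Fréchet means is due to Mileyko et al. (2011). Turner et al. (2014) introduced the matching-and-averaging algorithm and deduced termination from the finiteness of the set of matchings. Lacombe et al. (2018) showed that it can stop at arbitrarily poor local minima. We know of no earlier superpolynomial lower bound on its number of iterations. Munch et al. (2015) studied how means jump when two groupings tie, and the switches in our first construction are weighted relatives of their two-point example.

**Hard clustering.** On persistence diagrams, $k$-means reaches a partial optimum in finitely many steps because there are finitely many partitions (see Cao et al., 2022). This argument is unavailable for fractional memberships.

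**Descent without a limit.** The subsequence theorem for Euclidean FCM is due to Bezdek (1980), with corrections by Bezdek et al. (1987). Gröll and Jäkel (2005) treat FCM as a descent method. Absil et al. (2005) show that descent methods with sufficient decrease have at most one limit point on an analytic function. They also discuss the classical smooth "Mexican hat", on which descent spirals towards a circle. We borrow that picture. Bolte and Pauwels (2020) give non-convergent examples for alternating minimisation. In those examples the objective is designed freely, whereas we may choose only the data.

**Geometric equivalents.** Vattani (2011) proved that planar $k$-means can take exponentially many iterations. The closest result to our second theorem is by Brüning et al. (2024), who adapt his instance to the averaging of two sequences under dynamic time warping. Both settings assign many points to one centre, while our matchings are bijections. We instead simulate symmetric threshold networks, whose long transients go back to Goles and Olivos (1981). Our network is built from the C-element of asynchronous circuit design (Muller and Bartky, 1959).

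### 1.2 Our contributions

1. We show that FCM with exact means need not converge in $\mathscr D_{L^2}$ (Theorem 1). The failure holds on an open set of starts and for every way of breaking ties. No prescribed positive decay rate for the persistences prevents it.

2. We obtain seven finite diagrams of $O(L)$ points on which a diagram changes cluster at least $2L$ times, while the cost varies by less than $0.5\%$ over the entire run.

3. We prove a $2^{\Omega(m)}$ lower bound for the weighted Fréchet mean algorithm, for every number $n\ge2$ of diagrams and all positive weights (Theorem 2). This includes the unweighted algorithm of Turner et al. For fixed $n$, the exponent is optimal up to a factor $O(\log m)$.

## 2 Topological preliminaries

A persistence diagram is a countable multiset of points above the diagonal $\Delta\subset\mathbb R^2$, together with $\Delta$ taken with infinite multiplicity. It is *finite* if it has finitely many off-diagonal points, and we count only those points. The 2-Wasserstein distance is
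$$W_2(\mathbb D,\mathbb D')^2=\inf_{\gamma:\mathbb D\to\mathbb D'}\sum_{x\in\mathbb D}\|x-\gamma(x)\|_2^2,$$
where $\gamma$ ranges over bijections. We write $\mathscr D_{L^2}=\{\mathbb D:W_2(\mathbb D,\Delta)<\infty\}$. In this space the infimum is attained (Turner et al., 2014, Proposition 2.3).

Given diagrams $\mathbb D_1,\dots,\mathbb D_n$ and weights $w_j>0$, a *weighted Fréchet mean* is a minimiser of
$$F(\mathbb M)=\sum_j w_jW_2(\mathbb M,\mathbb D_j)^2 .$$
Matchings from $\mathbb M$ to all the $\mathbb D_j$ organise the data into *groups*, each containing one point, possibly diagonal, from every diagram.

## 3 Algorithmic limits

### 3.1 Clustering persistence diagrams

A membership matrix $R=(r_{jk})$ has non-negative entries and rows summing to one. FCM with $c$ clusters seeks to minimise
$$J(R,\mathbb M)=\sum_{j=1}^n\sum_{k=1}^c r_{jk}^2W_2(\mathbb M_k,\mathbb D_j)^2$$
by alternating the updates
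$$r_{jk}\leftarrow\Big(\sum_{l=1}^c\frac{W_2(\mathbb M_k,\mathbb D_j)^2}{W_2(\mathbb M_l,\mathbb D_j)^2}\Big)^{-1},\tag{1}$$
$$\mathbb M_k\leftarrow\arg\min_{\hat{\mathbb D}}\sum_j r_{jk}^2W_2(\hat{\mathbb D},\mathbb D_j)^2.\tag{2}$$

Davies et al. display (1) without the squares. They identify it with the traditional update, however, and their descent argument uses the fact that it minimises $J$ over $R$. That requires the squares, so Theorem 1 concerns (1) as written here. As in their theorem, (2) is an exact minimisation. Their theorem is stated in $\mathscr D_{L^2}$, although its compactness argument is written for finite diagrams.

Our construction starts from seven Euclidean points on which FCM has an attracting circle of fixed points. We encode them as diagrams and add a sequence of tiny features near the diagonal, each of which can be grouped in two competitive ways. One pair of features holds the iterate slightly off the circle and drags it through a quarter turn. The pair then changes its grouping, and a much smaller pair takes over. The proof is in Appendix A.

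**Theorem 1.** *There is a non-empty open set $\mathcal U$ of $7\times2$ membership matrices with the following property. For every sequence $\eta_1,\eta_2,\ldots>0$ there are seven bounded diagrams in $\mathscr D_{L^2}$, each consisting of two points and an infinite sequence whose $i$-th point is within $\eta_i$ of $\Delta$. Every run of (1) and (2) on these diagrams that starts in $\mathcal U$ satisfies the following, whichever minimisers are chosen in (2).*

1. *The limit points of the memberships form a circle. Neither the memberships nor the pair of centres converge.*
2. *For four of the diagrams, $r_{j1}>0.7$ infinitely often and $r_{j1}<0.3$ infinitely often.*
3. *Every convergent subsequence of iterates tends to a local minimum of $J$.*

*Moreover, for every integer $L\ge1$ there are seven diagrams of $16L+2$ points on which, from every start in $\mathcal U$, one membership value passes from above $0.7$ to below $0.3$ and back at least $L$ times. In both cases the cost varies by less than $0.5\%$ over the whole run.*

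The experiments of Davies et al. declare convergence when the cost is stable to within $0.5\%$. The last statement shows that this test does not certify stable clusters, even for finite diagrams.

### 3.2 Computing the weighted Fréchet mean

Now let the diagrams be finite and normalise $\sum_jw_j=1$. Given an estimate $\mathbb M=\{y^{(i)}\}$, one iteration of the mean algorithm computes
$$\gamma_j\leftarrow\text{an optimal matching }\mathbb M\to\mathbb D_j\qquad(j=1,\dots,n),\tag{3}$$
$$y^{(i)}\leftarrow\sum_jw_j\gamma_j(y^{(i)}).\tag{4}$$
It stops when the matchings repeat. Update (4) is modified when an off-diagonal point is matched to the diagonal, but this never happens in our instances.

The idea is to place two diagrams along almost perpendicular parabolas. A small cluster of points in either diagram then has two competitive matchings, and so stores a bit. Any cluster of the first diagram can be made to interact with any cluster of the second. This lets us build a chain of counters, each advancing three times for every advance of its predecessor. The proof is in Appendix B.

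**Theorem 2.** *Fix $n\ge2$, positive weights $w_1,\dots,w_n$ and an integer $K\ge1$.*

1. *If $n=2$, there are two diagrams and a starting diagram, each with fewer than $60K$ points, on which the mean algorithm takes at least $2\cdot3^K$ iterations. Every optimal matching in the run is unique up to exchanging coincident points.*
2. *If $n\ge3$, there are $n$ diagrams with fewer than $180K$ points each on which it takes at least $2\cdot3^K$ iterations from each of the starts $\mathbb D_1,\dots,\mathbb D_n$, however ties are broken.*

*For rational weights, the coordinates are rational, with bit length polynomial in $K$ and the bit length of the weights.*

Starting at an input diagram is the initialisation of Turner et al. With two diagrams it yields a global minimiser after one iteration, so three is the least possible number in part 2.

For an upper bound, note that $F$ strictly decreases whenever the estimate changes. Every estimate after the first is determined by a partition of the input points. Hence $n$ diagrams of $m$ points produce at most $(nm)^{nm}+1$ estimates, which is $2^{O(m\log m)}$ for fixed $n$.

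## 4 Conclusion

The subsequence guarantee for FCM on $\mathscr D_{L^2}$ cannot be upgraded to convergence. Finite termination of the mean algorithm cannot be upgraded to a polynomial bound. Both constructions use widely separated scales, so they are consistent with the good behaviour reported on random data. We leave open the least number of diagrams needed in Theorem 1, its extension to more clusters, and the logarithmic gap in the exponent of Theorem 2.

## A Non-convergence of the FCM clustering algorithm

Take $c=2$, index the data by $j\in\{0,\pm1,\pm2,\pm3\}$, and put $p_j=r_{j1}-r_{j2}$. Up to a factor of 4, the two centres use the weights $w(p)=((1+p_j)^2)_j$ and $w(-p)$. Write $\Omega=\sum_jw_j$ and $V(w)=\min F$, and set
$$g(p)=V(w(p))+V(w(-p))=4\min_{\mathbb M}J .$$

Let $d_{j1},d_{j2}$ be the distances from the $j$-th datum to the centres chosen at $p$. Put $N_j=d_{j1}^2+d_{j2}^2$ and $N=\operatorname{diag}(N_j)$. Update (1) reads $p_j^+=(d_{j2}^2-d_{j1}^2)/N_j$. For fixed centres, $4J$ is a quadratic in $p$ with Hessian $2N$ and minimiser $p^+$. Therefore
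$$g(p^+)\le g(p)-\sum_jN_j(p_j^+-p_j)^2.\tag{5}$$

A group of points $x_j$ with weighted mean $\bar x$ has cost $\sum_jw_j\|x_j-\bar x\|^2$. The derivative of this cost in $w_j$ is $\|x_j-\bar x\|^2$. Let $\tilde g$ be obtained from $g$ by freezing the groupings used by the two centres at $p$. Then $\partial_j\tilde g=2(1+p_j)d_{j1}^2-2(1-p_j)d_{j2}^2$, so
$$p^+=p-\tfrac12N^{-1}\nabla\tilde g(p).\tag{6}$$
We apply (6) to Euclidean data and to the diagrams constructed below. For the latter, the groups avoid the diagonal and the series of costs can be differentiated termwise.

### A.1 A circle of fixed points

Let $h_1=h_2=1$ and $h_3=1/\sqrt2$. Consider Euclidean FCM on the points
$$z_{\pm i}=\pm h_ie_i\quad(i=1,2,3),\qquad z_0=He_4$$
of $\mathbb R^4$, and denote its functions by $V_0$ and $g_0$. Write $p_{\pm i}=\alpha_i\pm u_i$ and $p_0=\alpha_0$. Put
$$\Omega_*=\sqrt{56-H^2},\qquad q^2=(\Omega_*-7)/2,\qquad C=\{\alpha=0,\ u_3=0,\ u_1^2+u_2^2=q^2\}.$$
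Near $C$ we use as coordinates the polar angle $\theta$ of $(u_1,u_2)$, together with
$$y=u_3,\qquad \nu=\Big(\alpha,\sqrt{u_1^2+u_2^2}-q\Big)\in\mathbb R^5 .$$

**Lemma 3.** *For small $H>0$ we have $0.45<q<0.5$, and $N$ is constant on $C$ with $N_3=N_{-3}$. There are constants $g_*,\beta>0$ and $\lambda,\mu\in(0,1)$, and a norm on $\mathbb R^5$, such that with $d=|y|+\|\nu\|$,*
$$g_0=g_*+\tfrac12\beta y^2+Q_\theta(\nu)+O(d^3).\tag{7}$$
*Here $Q_\theta$ is a positive definite quadratic form, and the expansion may be differentiated in $\theta$. One step of Euclidean FCM satisfies*
$$y^+=(\mu+O(d))y,\qquad\|\nu^+\|\le\lambda\|\nu\|+O(d^2),\qquad\theta^+=\theta+O(d^2),$$
*and $1-\mu=\beta/(4N_3)$ on $C$.*

*Proof.* We have $V_0(w)=\sum_jw_j\|z_j\|^2-\|\sum_jw_jz_j\|^2/\Omega$. Hence $g_0=\Phi(\alpha,u)+\Phi(-\alpha,u)$, where
$$\Phi=2\sum_{i=1}^3h_i^2\big((1+\alpha_i)^2+u_i^2\big)+H^2(1+\alpha_0)^2-\frac{16\sum_ih_i^2u_i^2(1+\alpha_i)^2+H^2(1+\alpha_0)^4}{\Omega},$$
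$$\Omega=(1+\alpha_0)^2+2\sum_{i=1}^3\big((1+\alpha_i)^2+u_i^2\big).$$
So $g_0$ is analytic near $C$, even in $\alpha$, and even in $y$.

When $\alpha=0$ and $y=0$, we have $\Omega=7+2(u_1^2+u_2^2)$ and
$$\Phi=\Omega+(56-H^2)/\Omega+\text{const}.$$
This has a non-degenerate minimum at $\Omega=\Omega_*$. By evenness, $C$ consists of critical points. The Hessian there splits into an $\alpha$-block, a $y$-block, a positive radial block and a zero tangential block.

On $C$, the derivative of $\Phi$ in $u_i^2$ is
$$h_i^2(2-16/\Omega_*)+2(16q^2+H^2)/\Omega_*^2 .$$
It vanishes for $i=1$, so for $i=3$ it equals $(1-h_3^2)(16/\Omega_*-2)>0$. This gives a constant $\beta>0$.

By continuity, it suffices to check the $\alpha$-block at $H=0$. There, the quadratic part of $\Phi$ in $\alpha$ is a convex combination of its values at $(u_1,u_2)=(q,0)$ and $(0,q)$. By symmetry we need only consider $(q,0)$. Put
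$$\kappa=16q^2/\Omega_*=8-\sqrt{56}<0.52,\qquad Z=\alpha_1-\frac2{\Omega_*}(\alpha_0+2\alpha_1+2\alpha_2+2\alpha_3).$$
The quadratic part is
$$2\alpha_1^2+2\alpha_2^2+\alpha_3^2+\frac\kappa{\Omega_*}(\alpha_0^2+2\alpha_1^2+2\alpha_2^2+2\alpha_3^2)-\kappa Z^2 .$$
This is at least $P-\kappa Z^2$, where $P=2\alpha_1^2+2\alpha_2^2+\alpha_3^2+\kappa\alpha_0^2/\Omega_*$. By Cauchy–Schwarz,
$$\kappa Z^2\le\Big(\frac4{\Omega_*}+\kappa\Big[\frac12\Big(1-\frac4{\Omega_*}\Big)^2+\frac{24}{\Omega_*^2}\Big]\Big)P\le(0.54+0.52\cdot0.54)P\le0.83P.$$
This proves (7). At $H=0$ we have $q=0.491\ldots$, which gives the bounds on $q$.

When $\alpha=0$, the centres are $(\pm\zeta,H/\Omega)\in\mathbb R^3\times\mathbb R$ with $\zeta_i=4h_iu_i/\Omega$. So on $C$ the $N_j$ are positive constants, with $N_{\pm1}=N_{\pm2}$ and $N_3=N_{-3}$.

By (6), the linearised step at a point of $C$ is $I-\frac12N^{-1}\nabla^2g_0$. It is self-adjoint for the inner product given by $N$, and it preserves the four blocks. The function $g_0$ lies below the quadratic $4J$ and touches it at the fixed point, so $\nabla^2g_0\preceq2N$. The non-tangential eigenvalues therefore lie in $[0,1)$. Using the norm induced by $N$ and the compactness of $C$, we obtain the estimates for $\nu$ and $\theta$.

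Finally, the step commutes with $y\mapsto-y$, so $y^+$ is divisible by $y$. On $C$ the quotient is $\mu=1-\beta/(4N_3)$, by (6). The formula for the centres also gives $\mu=16h_3^2/(\Omega_*N_3)>0$. ∎

Fix such an $H$. Near $C$, all weights lie in $[1/8,3]$.

### A.2 The diagrams

A *block* consists of one point from each diagram, or two points from each diagram, contained in a disc with centre $o_b$ and radius $\rho_b$. Let $V_b(w)$ be the least cost of dividing the block into groups without using the diagonal.

**Lemma 4.** *Suppose that seven diagrams are made up of countably many blocks, with $\sum_b\operatorname{dist}(o_b,\Delta)^2<\infty$. Suppose that the discs of radius $300\rho_b$ about the $o_b$ are disjoint from each other and from $\Delta$. For weights in $[1/8,3]$ we have $V=\sum_bV_b$. Every Fréchet mean, with its optimal matchings, arises by choosing an optimal grouping in each block and averaging each group.*

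*Proof.* Such choices show that $V\le\sum_bV_b$.

Conversely, take any diagram $\mathbb M$ with optimal matchings to the data. Each off-diagonal point $x\in\mathbb M$ gives a group $(x_j)$. A data point matched to a diagonal point $x$ gives a further group, whose other members we take to be $x$. Then $F(\mathbb M)$ is the sum over groups of
$$\sum_jw_j\|x-x_j\|^2=\Omega\|x-\bar x\|^2+\frac1\Omega\sum_{i<j}w_iw_j\|x_i-x_j\|^2 .$$

Charge each pair term within a block to that block. Points of distinct blocks $b,b'$ have squared distance at least $299^2(\rho_b^2+\rho_{b'}^2)$, and we charge the two parts to $b$ and $b'$. For this purpose we treat the diagonal as a block of radius zero.

If every group meeting $b$ lies inside $b$, its charge is at least $V_b$. Otherwise its charge is at least
$$\frac{299^2\rho_b^2}{64\cdot21}>42\rho_b^2\ge2\Omega\rho_b^2\ge V_b .$$
Thus $F(\mathbb M)\ge\sum_bV_b$, and equality forces the stated form. ∎

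**Switches.** Let $\varepsilon>0$ be small, and let $T(\theta)$ be a linear combination of $1$, $\cos\theta$ and $\sin\theta$. Consider an affine function
$$f(z)=\frac{z^{(3)}}{4h_3}-\varepsilon\big(a_0+a_1z^{(1)}+a_2z^{(2)}\big),$$
where superscripts denote coordinates. It satisfies
$$\ell(p):=\sum_{j\ne0}w_j(p)f(z_j)=y(1+\alpha_3)-\varepsilon\tau(p),$$
$$\tau(p)=a_0(\Omega-w_0)+4a_1u_1(1+\alpha_1)+4a_2u_2(1+\alpha_2).$$
Choose $a_0,a_1,a_2$ so that $\tau=T(\theta)$ on $C$.

The *switch* with strength $\varepsilon$ and threshold $T$ is the block in which $\mathbb D_j$ has the two points $o\pm v_j$, where
$$v_0=\sqrt\chi\,(1,0),\qquad v_j=\sqrt\chi\,(-f(z_j),M)\quad(j\ne0),\qquad\chi=\beta\Omega_*\varepsilon/8 .$$
Its groupings correspond to signs $\sigma_j$, up to a global sign, and cost
$$2\sum_jw_j\|v_j\|^2-\frac2\Omega\Big\|\sum_jw_j\sigma_jv_j\Big\|^2 .$$

We have $|f(z_j)|\le1$ and $w_j\in[1/8,3]$. So if $M$ is a large absolute constant, every optimal grouping has equal signs for all $j\ne0$. Say that the switch is *off* if $\sigma_0$ agrees with these signs, and *on* otherwise. Turning it on lowers the cost by
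$$8\chi w_0\ell/\Omega=\beta\varepsilon\,\omega\ell,\qquad\text{where }\omega=\Omega_*w_0/\Omega=1+O(d).$$
It is therefore on when $\ell>0$ and off when $\ell<0$. Either state is allowed when $\ell=0$.

**Stages.** Choose a small $\varepsilon_0>0$ and numbers $0<\varepsilon_{k+1}\le\varepsilon_k^3$ for $k\ge0$. Stage $k\ge1$ consists of two switches of strength $\varepsilon_k$. Writing $\varphi=\theta-(k-1)\pi/2$, their thresholds are
$$T_1=\tfrac32-\tfrac14\sin(\varphi-\tfrac\pi4),\qquad T_2=2+\tfrac18\big(\sin(\varphi-\tfrac\pi4)-\sin\tfrac\pi4\big).$$
Both are at least $5/4$ everywhere, and $T_1\le7/4$. On the interval $I=[-\frac12,\frac\pi2+\frac12]$ we have $T_2'>0$ and $(T_1+T_2)'<0$. Also $T_2=2$ at $\varphi=\pi/2$.

**The two main points.** The point $z_0$ lies outside the affine span of the other $z_j$. Hence, for each switch, $z_j\mapsto v_j$ extends to an affine map $\mathbb R^4\to\mathbb R^2$ whose linear part $A$ has norm $O(\sqrt\varepsilon)$. When off, the switch costs $2\sum_jw_j\|A(z_j-\bar z)\|^2$. For small $\varepsilon_0$ we may define
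$$B=\Big(\mathrm{Id}-2\sum_{\text{switches}}A^{\mathsf T}A\Big)^{1/2}.$$
Add two one-point blocks. In the first, the offset of $\mathbb D_j$ from the block centre is given by the first two coordinates of $Bz_j$. In the second, it is given by the last two. With all switches off, the total cost is now exactly $V_0(w)$.

The switches of stage $k$ have radius $O(\sqrt{\varepsilon_k})$, so the radii are summable. Line up all the blocks along a bounded part of the diagonal, with $\operatorname{dist}(o_b,\Delta)=600\rho_b$, so that Lemma 4 applies. Taking the $\varepsilon_k$ with $k\ge1$ small enough gives any prescribed decay $(\eta_i)$. Near $C$ we obtain
$$g(p)=g_0(p)-\beta\sum_{\text{switches}}\varepsilon\,\big[(\omega\ell)_+(p)+(\omega\ell)_+(-p)\big].\tag{8}$$
All implied constants below are independent of the stage and of the numbers $\varepsilon_k$.

### A.3 The iterates

**Lemma 5.** *Suppose that $d$ is small and $y>0$. Then every switch is off for the second centre. If $s$ is the total strength of the switches that are on for the first centre, then*
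$$y^+=(\mu+O(d))\,y+(1-\mu+O(d+s))\,s,\tag{9}$$
$$\|\nu^+\|\le\lambda\|\nu\|+O(d^2+s^2),\qquad|\theta^+-\theta|=O(d^2+s^2).\tag{10}$$

*Proof.* The first claim holds because
$$\ell(-p)=-y(1-\alpha_3)-\varepsilon(T(\theta+\pi)+O(d))<0 .$$
Thus $\tilde g=g_0-\beta\sum_{\text{on}}\varepsilon\omega\ell$. Since $\nabla(\omega\ell)=\nabla y+O(d+\varepsilon)$,
$$\nabla\tilde g=\nabla g_0-\beta s\nabla y+O(s(d+s)).$$
The squared distances to the centres are the $w$-derivatives of the frozen costs, so $N$ differs from its Euclidean value by $O(s)$. Also $\nabla g_0=O(d)$. By (6), the step differs from the Euclidean step by
$$\tfrac12\beta s\,(N|_C)^{-1}\nabla y+O(s(d+s)).$$
As $y=(p_3-p_{-3})/2$, the leading term changes only $y$, by $\beta s/(4N_3)=(1-\mu)s$. Lemma 3 completes the proof. ∎

From now on, "on" and "off" refer to the first centre. Let
$$\mathcal U=\{\varepsilon_0/2<y<\varepsilon_0,\ \|\nu\|<\varepsilon_0,\ |\theta|<1/10\}.$$
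For small $d$, Lemma 5 gives $y^+>0$ and
$$d^+\le\lambda'd+O(s)\tag{11}$$
with a constant $\lambda'<1$. Since $s\le3\varepsilon_1$, every run from $\mathcal U$ has $y>0$ and $d=O(\varepsilon_0)$ at all times. We lift $\theta$ to $\mathbb R$ along the run.

Below, $o(1)$ denotes a quantity tending to zero with $\varepsilon_0$, uniformly over stages, times and runs. Call an iterate *ready for stage $k$* if
$$3\varepsilon_k\le y\le\varepsilon_{k-1}\quad\text{and}\quad|\theta-(k-1)\pi/2|\le1/10 .$$
Every point of $\mathcal U$ is ready for stage 1.

**Lemma 6.** *Let $\varepsilon_0$ be small enough. Once an iterate is ready for stage $k$, the switches of earlier stages stay off forever. Some later iterate is ready for stage $k+1$ and has $\theta=k\pi/2+o(1)$.*

*Proof.* Write $\varepsilon=\varepsilon_k$, and let the iterate at time $t_0$ be ready. While $y\le\varepsilon_{k-1}$, all earlier switches are off, because their thresholds are at least $5/4$. Then $s\le3\varepsilon$, so (9) preserves $y\le\varepsilon_{k-1}$. This proves the first claim.

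By (11), $d_t=O(\lambda'^{\,t-t_0}\varepsilon_0+\varepsilon)$ for $t\ge t_0$. Put $t_1=t_0+\lceil1/\varepsilon\rceil$. By (10), the angle changes by $O(\varepsilon_0^2+\varepsilon)=o(1)$ between $t_0$ and $t_1$, and
$$d_t=O(\varepsilon),\qquad\|\nu_t\|=O(\varepsilon^2)\qquad(t\ge t_1).$$

*Capture.* Let $t_2\le\infty$ be the first time from $t_0$ onwards at which a switch of stage $k$ is off or $\varphi\notin I$. For $t_0\le t<t_2$ we have $s=(2+o(1))\varepsilon$. By (9), $y\ge(2-o(1))\varepsilon$ up to and including time $t_2$.

Until $t_1$ we have $|\varphi|\le1/10+o(1)$, where both thresholds are below 2 by a fixed margin. Hence $t_2>t_1$. By (9) again,
$$y_t=(2+o(1))\varepsilon\qquad(t_1\le t\le t_2).$$

*Drift.* For $t_1\le t<t_2$, equations (7) and (8) give
$$g=g_*+\beta\varepsilon^2\big(T_1+T_2-2+o(1)\big),\qquad\partial_\theta\tilde g=\beta\varepsilon^2\big((T_1+T_2)'+o(1)\big).\tag{12}$$
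For the second formula, note that $\partial_\theta g_0=O(\|\nu\|^2+d^3)=O(\varepsilon^3)$ and that $\omega$ does not depend on $\theta$. Later stages contribute $O(\varepsilon_{k+1})=O(\varepsilon^3)$ to both formulas.

Since $g$ does not increase and $T_1+T_2$ is strictly decreasing on $I$, we get $\varphi\ge-1/10-o(1)$. Since the second switch is on, $T_2\le2+o(1)$, and so $\varphi\le\pi/2+o(1)$. The steps in $\varphi$ are $o(1)$, so time $t_2$ cannot be caused by an exit from $I$.

By (12), $\|\nabla\tilde g\|$ is at least a positive constant times $\varepsilon^2$ during this period. By (5) and (6), each step lowers $g$ by at least a positive constant times $\varepsilon^4$. Hence $t_2<\infty$.

At time $t_2$ the first switch is on, because $T_1\le7/4$. So the second is off, which forces $T_2\ge2-o(1)$. Therefore $\varphi=\pi/2+o(1)$.

*Release.* For any bounded number of further steps we still have $\varphi=\pi/2+o(1)$, and so $T_2=2+o(1)$. While the second switch is off, (9) gives
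$$y^+\le(\mu+o(1))y+(1-\mu+o(1))\varepsilon .$$
Starting from $y=(2+o(1))\varepsilon$, the subsequent values are at most $(1+\mu+o(1))\varepsilon$. The second switch therefore stays off, and after a bounded number of steps $y\le9\varepsilon/8$.

From then on both switches are off and $s=o(\varepsilon)$. After a bounded number of further steps, $y\le\varepsilon$. At the first time after $t_2$ that this happens, (9) gives $y\ge(\mu-o(1))\varepsilon\ge3\varepsilon_{k+1}$. That iterate is ready for stage $k+1$. ∎

**Proof of Theorem 1.** Fix a sufficiently small $\varepsilon_0$. By Lemma 6, every run from $\mathcal U$ passes through all the stages. Thus $s\to0$, and $d\to0$ by (11). The angle $\theta$ is unbounded above, and its increments tend to zero by (10). So the limit points of $p$ are exactly the points of $C$. If the pair of centres converged, the memberships would converge by (1), since the $N_j$ are bounded away from zero. This proves part 1.

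On $C$, the memberships of $\mathbb D_{\pm1}$ and $\mathbb D_{\pm2}$ in the first cluster are $(1\pm q\cos\theta)/2$ and $(1\pm q\sin\theta)/2$. As $q>0.45$, part 2 follows.

For part 3, consider (8) at any point near $C$. Each switch contributes for at most one centre, according to the sign of $y$. Since $\varepsilon(|y|-\varepsilon T)\le y^2/(4T)$ and $T\ge5/4$, it subtracts at most $(1+O(d))\beta y^2/5$. If $k$ is the first stage that contributes, then $\varepsilon_k=O(|y|)$, so all later stages together subtract $O(y^4)$. By (7),
$$g\ge g_*+\tfrac1{10}\beta y^2+Q_\theta(\nu)-O(d^3)\ge g_*$$
near $C$. Every limit of iterates has its memberships on $C$ and cost $g_*/4$. Every nearby pair $(R,\mathbb M)$ has $J\ge g/4\ge g_*/4$. This proves part 3.

For the finite statement, keep only stages $1,\dots,4L$ and define $B$ accordingly. Each diagram then has $16L+2$ points. The proof of Lemma 6 is unchanged, so $\theta$ passes within $o(1)$ of $\pi/2,\pi,\dots,2L\pi$ in turn. This gives the claimed oscillations for $\mathbb D_1$. In both constructions $g=g_*+O(\varepsilon_0^2)$ throughout, which gives the claim about the cost. ∎

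## B Running time of the Fréchet mean algorithm

Consider first the following *sum iteration* for two multisets $X,X'$ of $m$ points in the plane. Given a labelled configuration $Y=(y_\iota)$ of $m$ points, choose bijections $\gamma$ onto $X$ and $\gamma'$ onto $X'$ that maximise the scores
$$\sum_\iota\langle y_\iota,\gamma(\iota)\rangle\quad\text{and}\quad\sum_\iota\langle y_\iota,\gamma'(\iota)\rangle .$$
Then replace $y_\iota$ by $\gamma(\iota)+\gamma'(\iota)$.

Maximising the score is equivalent to minimising the sum of squared distances. The maximisers are unchanged if either point set is translated or scaled by a positive factor. Hence the sum iteration is exactly (3) and (4) for the point sets $X/w_1$ and $X'/w_2$. Translating these sets and the starting configuration by a common, sufficiently large vertical vector turns them into diagrams whose optimal matchings avoid the diagonal.

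### B.1 Simulating a threshold network

Let $(U,V,E)$ be a bipartite graph without isolated vertices, with a rational *scale* $\delta_v>0$ at each vertex. Put $N=3|U\cup V|+1$ and $\Lambda=10^5N^5$.

A *network* on this graph has biases $\theta_v$ and a symmetric matrix $G$ whose off-diagonal entries, the *couplings*, vanish outside $E$. The *field* at $v$ in a state $s\in\{\pm1\}^{U\cup V}$ is
$$\phi_v(s)=\theta_v+\sum_{v'}G_{vv'}s_{v'} .$$

**Lemma 7.** *There are rational numbers $G_{aa}$ for $a\in U$, depending only on the graph and the scales, with the following property. For any rational biases and any rational couplings with $|G_{ab}|\le\delta_a\delta_b$, there are numbers $G_{bb}$ for $b\in V$ such that:*

1. *We have $0<G_{vv}\le\Lambda\delta_v^2/10$ for every vertex $v$.*
2. *For every rational $\tau>0$ there are multisets $X,X'$ of $5|E|$ points and a distinct pair of bijections for each state $s$, with sum $Y(s)$. If $|\phi_v(s)|\ge\tau$ for all $v$, then the optimal bijections at $Y(s)$ are those of the state $\operatorname{sign}\phi(s)$, uniquely up to exchanging coincident points.*

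*The coordinates are rational, with bit length polynomial in that of the given data.*

*Proof.* Label the vertices by distinct multiples of 3 in $[3,N-1]$. The points of $Y$ are indexed by the set
$$\mathcal I=\{(a,b),\ (a\pm1,b),\ (a,b\pm1):ab\in E,\ a\in U\},$$
which has $5|E|$ elements. Put $\eta=1/(20N^2)$ and
$$P_i=(i,\eta i^2),\qquad Q_t=(\eta t^2,t),\qquad\Pi_{(i,t)}=P_i+Q_t .$$

For each index $(i,t)\in\mathcal I$, the set $X$ will have a point at the site $LP_i$ plus a bounded offset. Likewise $X'$ will have a point at the site $LQ_t$ plus a bounded offset. The large number $L$ is chosen last, and $O(\cdot)$ refers to $L\to\infty$. All the configurations we consider have the form $Y=L\Pi+O(1)$.

*Each index goes to its own site.* For $1\le l<N$ we have $\langle\Pi_{(i,t)},P_{l+1}-P_l\rangle\in[i,i+\frac14]$. Hence the function
$$l\mapsto\langle\Pi_{(i,t)},P_l\rangle-l^2/2$$
has its unique maximum at $l=i$, with margin at least $1/4$. The sum of the terms $l^2/2$ is the same for every bijection. Comparing scores at order $L^2$, every optimal $\gamma$ sends $(i,t)$ to the site $LP_i$. By symmetry, $\gamma'$ sends it to $LQ_t$.

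*Each vertex has two states.* At sites that do not correspond to vertices, all offsets are zero. For $a\in U$, let $t_1<\dots<t_k$ be the values of $t$ with $(a,t)\in\mathcal I$. Use the offsets
$$\xi_i=\lambda_i\big(-1,\eta(t_i+t_{i+1})\big)\quad(i<k),\qquad\xi_k=\lambda_k\big(1,-\eta(t_1+t_k)\big),$$
with $\lambda_i>0$ and subscripts taken modulo $k$. These are outer normals to the edges of the convex polygon $Q_{t_1},\dots,Q_{t_k}$. So, among these values of $t$, the quantity $\langle Q_t,\xi_i\rangle$ is maximised exactly at $t_i$ and $t_{i+1}$.

Comparing scores at order $L$, only two assignments can be optimal, namely the two perfect matchings of a $2k$-cycle. They are $(a,t_i)\mapsto\xi_i$, which we call state $+1$, and $(a,t_i)\mapsto\xi_{i-1}$, which we call state $-1$. For $b\in V$, make the same construction with the two coordinates exchanged.

Let $u_v\in(\mathbb R^2)^{\mathcal I}$ be half the difference between the offsets assigned in states $+1$ and $-1$ of $v$. The two states tie at order $L$, so $\langle\Pi,u_v\rangle=0$. Moreover,
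$$Y(s)=L\Pi+\bar Y+\sum_vs_vu_v,$$
where $\bar Y$ is independent of $s$ and $L$.

*Couplings.* For $a\in U$, take every $\lambda_i=\delta_a/\eta$. The entry of $u_a$ at each index $(a,b)$ with $ab\in E$ is then $(0,\delta_a)$.

For $b\in V$ and each neighbour $a$, give the polygon edge between $a$ and $a\pm1$ the coefficient $\delta_b/\eta\mp G_{ab}/\delta_a$, which is positive. Give all other polygon edges the coefficient $\delta_b/\eta$. The entry of $u_b$ at $(a,b)$ then has second coordinate $G_{ab}/\delta_a$.

The supports of two distinct vectors $u_v$ meet only at such an index $(a,b)$. Hence $\langle u_v,u_{v'}\rangle=G_{vv'}$ whenever $v\ne v'$. Define $G_{vv}=\|u_v\|^2$. Each offset at $v$ has squared norm at most $8\delta_v^2/\eta^2$, so $0<G_{vv}\le3200N^5\delta_v^2$. This proves part 1.

*Biases.* For $a\in U$, add $(0,\kappa_a/L)$ to $\xi_k$, and do the symmetric thing for $b\in V$. We keep the notation $u_v,\bar Y$ for the unperturbed vectors. The comparisons at orders $L^2$ and $L$ are unaffected. Half the score of state $+1$ of $a$, minus half the score of state $-1$, is now
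$$\tfrac12\kappa_a(t_k-t_1)+\langle\bar Y,u_a\rangle+\sum_vG_{av}s_v+O(1/L).$$
Choose $\kappa_a$ so that the first two terms sum to $\theta_a$, and likewise on $V$. The expression becomes $\phi_v(s)+O(1/L)$, which proves part 2 for large $L$.

All the margins and error coefficients above are bounded by positive rationals of polynomial bit length. Hence $L$ can be chosen with polynomial bit length. ∎

### B.2 A chain of counters

We identify each vertex with its state. For $i=1,\dots,K$, *cell* $i$ has three *latches* $x_{i1},x_{i2},x_{i3}$, and these make up $U$. The set $V$ consists of *gates*, each with an intended value:
$$\bar x_{ir}=x_{ir},\qquad\pi_1=1,\qquad\pi_{i+1}=x_{i1}-x_{i2}+x_{i3}.$$
The *inputs* of $x_{i1},x_{i2},x_{i3}$ are $\pi_i,\bar x_{i1},\bar x_{i2}$ respectively. The *acknowledgement* of cell $i$ is the gate $k_i=\bar x_{i+1,3}$ if $i<K$, and $k_K=\pi_{K+1}$.

List the vertices in the order
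$$\pi_1,\ x_{11},\ \bar x_{11},\ x_{12},\ \bar x_{12},\ x_{13},\ \bar x_{13},\ \pi_2,\ x_{21},\ \dots,\ \pi_{K+1},$$
and give the $l$-th vertex scale $\Lambda^{-l}$. Put $B_g=\Lambda\delta_g^2$ for each gate $g$, and $\tau=\min_v\delta_v^2$.

A latch $x=x_{ir}$, with sign $\sigma=(-1)^{r-1}$, receives the following couplings:

- $B_{\bar x}$ to its copy $\bar x$;
- $\sigma B_{\pi_{i+1}}$ to $\pi_{i+1}$;
- $A_x=G_{xx}+B_{\bar x}+B_{\pi_{i+1}}$ to its input;
- $-\sigma\tau$ to $k_i$.

For $i=K$, the second and fourth couplings are added together. All biases are zero except $\theta_{\pi_1}=B_{\pi_1}$.

The gates $\bar x$ and $\pi_{i+1}$ come after $x$, so $A_x\le\Lambda\delta_x^2$. The input of $x$ comes before $x$. It follows that all couplings satisfy the bound in Lemma 7. The graph has $12K-3$ edges.

**Lemma 8.** *Start with every latch equal to $-1$ and every gate at its intended value. Then the update $s\mapsto\operatorname{sign}\phi(s)$ changes the state in each of its first $2\cdot3^K$ steps. All fields along the run have absolute value at least $\tau$.*

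*Proof.* The field at a gate $g$ is $B_g$ times its intended value, plus an error. The error comes from $G_{gg}$, from at most one later latch whose input is $g$, and from at most three acknowledgement couplings. Its size is at most
$$B_g/10+\delta_g^2/\Lambda+3\tau<B_g/2 .$$
So whenever the intended value is $\pm1$, the gate takes that value in the next step.

We show by induction that steps come in *rounds* of two. Only latches change in the first step of a round, and only gates in the second. Each cell advances cyclically through the states
$$(-,-,-),\ (+,-,-),\ (+,+,-),\ (+,+,+),\ (-,+,+),\ (-,-,+).$$
Let $n_i$ count the advances of cell $i$, and put $n_0=1$. The induction hypothesis is that, at the start of a round, all gates have their intended values and
$$3n_{i-1}-3\le n_i\le3n_{i-1}\qquad(1\le i\le K).\tag{13}$$
This holds initially. The cyclic list gives
$$x_{i1}=-(-1)^{\lceil n_i/3\rceil},\qquad x_{i3}=-(-1)^{\lfloor n_i/3\rfloor},\qquad\pi_{i+1}=-(-1)^{n_i}.\tag{14}$$

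Call a latch *armed* if it differs from its input. By (13) and (14), $x_{i1}$ is armed exactly when $n_i=3n_{i-1}-3$. The latches $x_{i2}$ and $x_{i3}$ are armed exactly when $n_i\equiv1$ and $n_i\equiv2\pmod3$ respectively. So cell $i$ has an armed latch exactly when $n_i<3n_{i-1}$. That latch is unique, and it is the next to change in the cyclic list.

An unarmed latch $x$ in cell $i$ keeps its value, since
$$x\phi_x\ge G_{xx}+B_{\bar x}+A_x-B_{\pi_{i+1}}-\tau\ge\tau .$$
For an armed latch $x$ with sign $\sigma$, the cyclic list shows that $\pi_{i+1}=\sigma x$. Hence
$$\phi_x=(G_{xx}+B_{\bar x}+B_{\pi_{i+1}}-A_x)\,x-\sigma\tau k_i=-\sigma\tau k_i .$$
So it changes exactly when $k_i=\pi_{i+1}$. For $i=K$ this always holds. For $i<K$, by (13) and (14), it holds exactly when $n_{i+1}=3n_i$.

Thus, in the first step of a round, cell $i$ advances if and only if
$$n_i<3n_{i-1}\quad\text{and}\quad\big(i=K\ \text{ or }\ n_{i+1}=3n_i\big).\tag{15}$$
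Adjacent cells never advance together, and (13) is preserved.

In the second step, the latches see the same gate values as in the first. If a latch has just changed, its positive self-coupling reinforces its new value. So no latch changes, and its field still has absolute value at least $\tau$. The gates take their new intended values, which completes the induction.

If some $i$ has $n_i<3n_{i-1}$, then the largest such $i$ satisfies (15). In that case both steps of the round change the state. The run therefore continues until $n_i=3^i$ for every $i$. Cell $K$ advances at most once per round, so there are at least $3^K$ rounds. ∎

**Proof of Theorem 2.** Apply Lemma 7 to this network. It gives $X$, $X'$ and a starting configuration $Y_0$, each with $60K-15$ points. By Lemma 8, the sum iteration makes at least $2\cdot3^K$ steps before its matchings repeat, and its optimal matchings are unique up to coincident points. The reduction at the start of this appendix proves part 1.

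For part 2, give $\mathbb D_1$ the points $X/w_1$ and $\mathbb D_2$ the points $X'/w_2$. Give every other diagram the points $\zeta Y_0$, where $\zeta>0$ is small. Suppose that we start at one of these other diagrams. By scale invariance, the first matchings to $\mathbb D_1$ and $\mathbb D_2$ are those obtained from $Y_0$.

The other diagrams perturb each later estimate by at most $\zeta\max_\iota\|(Y_0)_\iota\|$ per point, whichever matchings they use. The optimal matchings in part 1 have positive margins, which are rationals of polynomial bit length. So for a suitable $\zeta$ of polynomial bit length, the matchings to $\mathbb D_1$ and $\mathbb D_2$ follow the same sequence as before.

Finally, take three copies of this arrangement, in which the roles of $X$ and $X'$ are played by $(\mathbb D_1,\mathbb D_2)$, $(\mathbb D_2,\mathbb D_3)$ and $(\mathbb D_3,\mathbb D_1)$. Translate the copies far from each other and from the diagonal. Every diagram has the same number of points in each copy, so optimal matchings stay within copies and the copies evolve independently. Every input diagram plays the role of $\zeta Y_0$ in at least one copy. When we start from that diagram, this copy forces at least $2\cdot3^K$ iterations. ∎
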